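# Near-Optimal Additive Error for Differentially Private K-Means Coresets in High Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private coreset is a sanitized database that approximates the k-means cost of every set of centers. Feldman, Xiang, Zhu and Rus used private coresets to cluster with errors that are sub-linear in the dimension $d$, at an approximation factor of $O(k\log n)$. How much additive error is needed to bring the factor down to $1\pm\alpha$ on every query?

We answer this question in high dimension, up to polylogarithmic factors. For points in the unit ball, the worst-case additive error under $(\varepsilon,\delta)$-differential privacy is

$$\frac{k}{\alpha\varepsilon}\cdot\min\left\{d,\sqrt{d\ln(1/\delta)}\right\}.$$

This holds when $k\ge2$, $\varepsilon\le1$, $0\le\delta\le\varepsilon^2/d$, $\alpha$ is below an absolute constant, and $d$ is at least polylogarithmic in $k/\alpha$. The hidden factors are polylogarithmic in the database size and in $1/\alpha$.

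The lower bound is unconditional and applies to every data structure. To our knowledge, it is the first unconditional lower bound for this problem that grows as $\alpha$ shrinks. The matching algorithm is not computationally efficient. It publishes one database that serves all $\alpha$ at once.

## 1. INTRODUCTION

Suppose that a city holds one feature vector for each node of a sensor network, and that planners want to compare many ways of grouping the nodes. The city would like to publish one summary on which the cost of any proposed centers can be evaluated, without exposing any single node. Such a summary has a multiplicative error and an additive error. This paper determines how the two trade against each other when the vectors are long.

### 1.1 Differential Privacy

Differential privacy [7] requires that replacing one record has little effect on the distribution of an algorithm's output. Its cost grows with the dimension. Estimating the mean of unit vectors to a small constant accuracy takes about $\Psi/\varepsilon$ records [4, 25], where

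$$\Psi=\min\left\{d,\sqrt{d\ln(1/\delta)}\right\}.$$

For pure privacy ($\delta=0$) we have $\Psi=d$. Our results say that a private k-means coreset costs as much as $k/\alpha$ such means.

### 1.2 Private Coresets

Private coresets were introduced by Feldman, Fiat, Kaplan and Nissim [11]. An $(\alpha,\eta)$-coreset reports the cost of every set of at most $k$ centers up to a factor $1\pm\alpha$ and an additive error $\eta$. Its size is secondary, since it can be compressed afterwards at no cost in privacy.

Feldman, Xiang, Zhu and Rus [12] build a private summary by repeatedly removing a small dense ball. The centers computed from it have approximation factor $O(k\log n)$ and additive error $\tilde O(k^2\sqrt d/\varepsilon)$. Their analysis takes the diameter of the domain to be 1. We normalize in the same spirit and work in the unit ball. In a ball of radius $R$, all additive errors are multiplied by $R^2$.

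The goal described in [12] is a coreset that answers all queries with errors sub-linear in $d$. We show how far that goal can be pushed.

### 1.3 Our Contributions

1. **A lower bound** (Theorem 3.4). Let $k\ge2$, $\varepsilon\le1$, $\delta\le\varepsilon^2/d$ and $d\ge\ln^{12}(k/\alpha)$, with $\alpha$ below an absolute constant. For some database size, every private $(\alpha,\eta)$-coreset has
$$\eta=\Omega\left(\frac{k\Psi}{s^2\alpha\varepsilon}\right),\qquad s=1+\frac{\ln(1/\alpha)}{\ln d}.$$
For $k\ge3$ this also holds for all larger sizes. The factor $s$ is constant when $\alpha\ge d^{-O(1)}$.

2. **A matching upper bound** (Theorem 4.1). In every dimension, for $\varepsilon\le1$ and $\delta\le1/e$, an inefficient private algorithm preserves the *square root* of every cost up to an additive $\tilde O(\sqrt{k\Psi/\varepsilon})$. Its output is therefore an $(\alpha,\tilde O(k\Psi/(\alpha\varepsilon)))$-coreset for all $\alpha\in(0,1]$ simultaneously.

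Section 2 reviews earlier work. Section 3 proves the lower bound, and Section 4 gives the algorithm. Section 5 draws some consequences.

## 2. RELATED WORK

**Private Coresets.** The general construction of [11] runs the exponential mechanism [21] over small non-private coresets. With current size bounds it gives $\eta=\tilde O_\alpha(kd/\varepsilon)$; see [14]. Its error bound is $d/\varepsilon$ times the coreset size, up to logarithms, and the latter is $\Omega(k/\alpha^2)$ in high dimension [5].

The PREM mechanism [15] answers general queries with relative error. Applied to a net of all center sets in the ball, it gives $\eta=\tilde O(kd^{3/2}/(\alpha\varepsilon))$ for $\delta>0$. Our upper bound improves this by a factor of $d$. The faster constructions in [11, 16, 19] have either a large multiplicative factor or an additive error exponential in $d$.

**Lower Bounds.** Finding one constant-factor clustering is possible with additive error $\tilde O(k\sqrt d/\varepsilon)$ [23]. Peter, Tsfadia and Ullman [24] show that $\tilde\Omega(k\sqrt d)$ is necessary for $\varepsilon=1$. Their bound carries over to coresets, but it does not grow as $\alpha\to0$.

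Ghazi et al. [14] show that, if one-way functions exist and $\delta$ is negligible, no polynomial-time algorithm achieves $\alpha=\Theta(1/d^2)$ and $\eta=\Theta(n/d^2)$, even for $k=3$. Under that assumption, Theorem 4.1 cannot be achieved in polynomial time. Private release of the related ReLU queries in fixed dimension is studied in [6].

**Techniques.** Our lower bound combines reconstruction with fingerprinting, following the plan of Bun, Ullman and Vadhan [4]. It uses reconstruction from parities [10], the fingerprinting identity of [3, 9], and the replication of records from [25]. Fourier analysis of absolute inner products appears in the sketching lower bounds of [20]. The new step is to extract about $1/\alpha^2$ high-dimensional means from queries with only two centers.

Our algorithm uses probabilistic representations [1], Newman's derandomization [22], and chaining. Chaining was applied to coresets in [5] and to private query release in [2]. The counting subroutine is built from [13, 15, 17].

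## 3. A LOWER BOUND FOR PRIVATE CORESETS

We give an informal overview (Section 3.1), then the definitions (Section 3.2), and then the statement and proof (Section 3.3).

### 3.1 Construction Overview

The database has about $k/2$ distant groups. Each group consists of about $1/\alpha^2$ *cells*, and each cell holds slightly too few records for their mean to be released privately. A record consists of a *tag*, which names its cell, and a random *row*.

Two opposite centers near a group measure $\sum_z|\langle z,w\rangle|$ for a vector $w$ of our choice. We arrange that the tag almost always decides the sign of $\langle z,w\rangle$. The query then reveals a signed sum of the cell means, in any direction we like. A few such sign patterns combine into a parity. Parities are orthogonal, so accurate answers determine most of the cell means. This contradicts privacy.

### 3.2 Background Definitions and Theorems

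Let $B$ be the Euclidean unit ball of $\mathbb R^d$. A database is a sequence $P\in B^n$. A *query* is a set $C\subset\mathbb R^d$ with $1\le|C|\le k$. Its cost is

$$\operatorname{cost}(P,C)=\sum_{x\in P}\operatorname{dist}^2(x,C).$$

**Definition 3.1** (Differential Privacy). *An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-private if*
$$\Pr[\mathcal M(P)\in F]\le e^\varepsilon\Pr[\mathcal M(P')\in F]+\delta$$
*for every event $F$ and all databases $P,P'$ that differ in one entry.*

**Theorem 3.2** (Basic Properties; see [8]). *Post-processing preserves privacy, and privacy parameters add under composition. For databases that differ in $r$ entries, the inequality above holds with parameters $(r\varepsilon,\ \delta e^{r\varepsilon}/\varepsilon)$.*

The last claim follows by applying the definition $r$ times and summing a geometric series.

**Definition 3.3** (Coreset and Sketch). *An $(\alpha,\eta)$-sketch of $P$ is any function $S$ such that*
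$$|S(C)-\operatorname{cost}(P,C)|\le\alpha\operatorname{cost}(P,C)+\eta$$
*for every query $C\subset B$. An $(\alpha,\eta)$-coreset is a possibly weighted point set $D$ such that $S=\operatorname{cost}(D,\cdot)$ satisfies this inequality for every query $C\subset\mathbb R^d$.*

Every coreset is a sketch. We prove the lower bound for sketches and the upper bound for unweighted coresets.

### 3.3 Problem Statement and Proofs

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. Suppose that*
$$k\ge2,\quad 0<\alpha\le c,\quad 0<\varepsilon\le1,\quad 0\le\delta\le\varepsilon^2/d,\quad d\ge\ln^{12}(k/\alpha).$$
*Then there is a size $n_0\le k\Psi/(\alpha^2\varepsilon)$ for which the following holds. If an $(\varepsilon,\delta)$-private algorithm outputs an $(\alpha,\eta)$-sketch with probability at least $2/3$ on every $P\in B^{n_0}$, then*
$$\eta\ge\frac{c\,k\Psi}{s^2\alpha\varepsilon},\qquad s=1+\frac{\ln(1/\alpha)}{\ln d}.$$
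*If $k\ge3$, the same holds for every database size $n\ge n_0$.*

**Proof.** By choosing $c$ small, we may assume that $1/\alpha$ and $d$ exceed any fixed constant. Table 1 lists the parameters.

*Table 1: Parameters of the construction*

| Symbol | Value | Meaning |
|---|---|---|
| $K$ | $\max\{1,\lfloor(k-1)/2\rfloor\}$ | number of groups |
| $b$ | $\lfloor\min\{d^{1/4},1/\alpha\}\rfloor$ | alphabet size of the tags |
| $\ell$ | $\lceil2\ln(1/\alpha)/\ln b\rceil$ | length of a tag |
| $\tau$ | $1/(\ell\sqrt b)$ | margin |
| $M$ | $\lfloor(4000\ell\alpha)^{-2}\rfloor$ | cells per group |
| $d'$ | $\lfloor d/2\rfloor$ | length of a row |
| $\lambda$ | $\min\{d'/10^4,\ \tfrac12\ln(1/\delta)\}$ | privacy loss of a row |
| $m_0$ | $\lfloor0.01\sqrt{d'/\lambda}\rfloor$ | rows per cell |
| $r$ | $\lfloor\lambda/\varepsilon\rfloor$ | copies of each row |
| $m$ | $m_0r$ | records per cell |

These choices give $\lambda,m_0,r\ge1$ and $\Omega(\Psi/\varepsilon)\le m\le\Psi/\varepsilon$. They also give

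$$b\ge4,\qquad \ell\le2\ln(1/\alpha),\qquad \ell=O(s),\qquad \ell b+1+d'\le d,\qquad \frac1{(8000\ell\alpha)^2}\le M\le\alpha^{-2}\le b^\ell.$$

Put $n_0=KMm$. Suppose, for a contradiction, that

$$\eta\le\frac{mK\sqrt M}{450000\,\ell}.\tag{1}$$

The right side is $\Omega(k\Psi/(s^2\alpha\varepsilon))$, so refuting (1) proves the theorem. The proof has four steps.

- Step 1: Define a random database whose rows are nearly orthogonal.
- Step 2: A sketch determines signed sums of the cell means.
- Step 3: A sketch determines the cell means on average.
- Step 4: No private algorithm can determine them.

**Step 1.** Fix a set $\mathcal T\subseteq\{1,\dots,b\}^\ell$ of $M$ tags. A cell is a pair $(g,t)$ with $1\le g\le K$ and $t\in\mathcal T$. An *array* $Y$ assigns $m_0$ rows $y\in\{\pm1\}^{d'}$ to each cell. We write $\bar y_{g,t}$ for their mean.

Fix points $a_0,\dots,a_K$ of norm at most $1/2$ with pairwise distances at least $1/4$. A volume argument provides $2^d>K$ such points. For a row $y$ in cell $(g,t)$, let

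$$z=\left(\frac{(e_{t_1},\dots,e_{t_\ell})}{\sqrt\ell},\ 1,\ \frac y{\sqrt{d'}}\right)\in\mathbb R^{\ell b}\times\mathbb R\times\mathbb R^{d'}\subseteq\mathbb R^d,$$

where $e_1,\dots,e_b$ is the standard basis of $\mathbb R^b$. Note that $|z|=\sqrt3$. The database $P(Y)$ contains $r$ copies of $a_g+z/30$ for each row. If $k\ge3$ and $n>n_0$, it also contains $n-n_0$ copies of $a_0$.

We draw $Y$ as follows. Independently for each cell, choose $p_{g,t}$ uniformly from $[-1,1]^{d'}$. Then draw the entries of the cell's rows independently, so that each row has expectation $p_{g,t}$.

Call an array *incoherent* if $|\langle y,y'\rangle|\le\tau^2d'/2$ for any two rows in different cells of the same group. Two such rows are independent and uniform on $\{\pm1\}^{d'}$. By Hoeffding's inequality, they violate the condition with probability at most

$$2\exp(-\tau^4d'/8)=\exp(-\Omega(d^{1/6})).$$

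Here we used $\ell\le2d^{1/12}$ and $b\le d^{1/4}$. There are at most $k\alpha^{-4}d=\exp(O(d^{1/12}))$ pairs. Hence $Y$ is incoherent with probability at least $0.99$.

We need one property of incoherent arrays. Fix a group and a unit vector $u\in\mathbb R^{d'}$. Let $\xi_t$ be the largest value of $|\langle y,u\rangle|/\sqrt{d'}$ among the group's rows with tag $t$. Then

$$\sum_{t:\ \xi_t>\tau}\xi_t\le2/\tau.\tag{2}$$

To see this, suppose the sum has $N$ terms and value $A\ge N\tau$. Add up the $N$ maximizing vectors $y/\sqrt{d'}$, each with the sign of $\langle y,u\rangle$. The result has norm at least $A$. Therefore

$$A^2\le N+N^2\tau^2/2\le A/\tau+A^2/2,$$

which gives (2).

**Step 2.** Let $Y$ and $Y'$ be incoherent arrays such that $P(Y)$ and $P(Y')$ have a common $(\alpha,\eta)$-sketch. Put

$$\Delta_{g,t}=(\bar y_{g,t}-\bar y'_{g,t})/\sqrt{d'}.$$

Given vectors $w_1,\dots,w_K$ of norm at most $\sqrt3$, consider the query with centers $a_g\pm w_g/30$, together with $a_0$ if $k\ge3$. It has at most $k$ centers, all in $B$.

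Since $2\sqrt3/30<1/8$, each record of group $g$ is served by a center of its own group. Its cost is

$$\frac{3+|w_g|^2-2|\langle z,w_g\rangle|}{900}\le\frac6{900}.$$

The copies of $a_0$ cost nothing. Let $F_g(w)$ be the sum of $|\langle z,w\rangle|$ over the records of group $g$ in $P(Y)$, and define $F'_g$ likewise for $Y'$. Comparing both costs with the common sketch gives

$$\sum_g\big(F_g(w_g)-F'_g(w_g)\big)\le\Gamma:=6\alpha KMm+900\eta.\tag{3}$$

We now choose the vectors. For $v\in\{\pm1\}^{\ell\times b}$, let $S_v(t)=\sum_{i=1}^\ell v_{i,t_i}$. Let $J=\{-\ell-1,-\ell+1,\dots,\ell-1\}$. For $j\in J$ and a unit vector $u$, take

$$w=\left(\frac v{\sqrt{\ell b}},\ -\tau j,\ u\right).$$

Then $|w|\le\sqrt3$ and

$$\langle z,w\rangle=\tau(S_v(t)-j)+\langle y,u\rangle/\sqrt{d'}.$$

The integer $S_v(t)-j$ is odd, so the first term has absolute value at least $\tau$. For real numbers $x,x'$ with $|x|\ge\tau$,

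$$0\le|x+x'|-|x|-\operatorname{sign}(x)\,x'\le2|x'|\cdot\mathbf 1[|x'|>\tau].$$

Apply this to every record of a group. By (2), the remainders sum to a number in $[0,4m/\tau]$. The terms $\tau|S_v(t)-j|$ are the same for both arrays. Hence

$$F_g(w)-F'_g(w)\ge m\Big\langle\sum_t\operatorname{sign}(S_v(t)-j)\Delta_{g,t},\ u\Big\rangle-\frac{4m}\tau.$$

Choose the best $u$ separately in each group and use (3). For all $v_1,\dots,v_K$ and every $j\in J$, we obtain

$$\sum_g\Big|\sum_t\operatorname{sign}(S_{v_g}(t)-j)\Delta_{g,t}\Big|\le\frac\Gamma m+\frac{4K}\tau.\tag{4}$$

**Step 3.** The parity $\chi_v(t)=\prod_iv_{i,t_i}$ equals $\phi(S_v(t))$, where $\phi(x)=(-1)^{(\ell-x)/2}$. On $\{-\ell,-\ell+2,\dots,\ell\}$ we have

$$\phi(x)=\sum_{j\in J}c_j\operatorname{sign}(x-j),$$

with $c_{-\ell-1}=(\phi(\ell)+\phi(-\ell))/2$ and $c_j=(\phi(j+1)-\phi(j-1))/2$ for the other $j$. Indeed, the two sides agree at $x=\ell$ and have the same increments. Since $|c_j|\le1$ and $|J|\le2\ell$, inequality (4) yields

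$$\sum_g\Big|\sum_t\chi_{v_g}(t)\Delta_{g,t}\Big|\le2\ell\left(\frac\Gamma m+\frac{4K}\tau\right).\tag{5}$$

For uniform $v$ and distinct tags $t,t'$, we have $\mathbb E\,\chi_v(t)\chi_v(t')=0$. So each group has a $v_g$ with

$$\Big|\sum_t\chi_{v_g}(t)\Delta_{g,t}\Big|^2\ge\sum_t|\Delta_{g,t}|^2\ge\frac1M\Big(\sum_t|\Delta_{g,t}|\Big)^2.$$

Substituting into (5),

$$\frac1{KM}\sum_{g,t}|\Delta_{g,t}|\le12\ell\alpha\sqrt M+\frac{1800\ell\eta}{mK\sqrt M}+\frac{8\ell^2\sqrt b}{\sqrt M}\le0.01.\tag{6}$$

The first term is at most $0.003$ by the choice of $M$. The second is at most $0.004$ by (1). The third is $O(\sqrt\alpha\ln^3(1/\alpha))$, which is at most $0.003$ for small $c$.

**Step 4.** Run the private algorithm on $P(Y)$. Let $Y'$ be the first incoherent array for which the output is an $(\alpha,\eta)$-sketch of $P(Y')$, or a fixed array if there is none. Define

$$f_{g,t}=\bar y'_{g,t}\in[-1,1]^{d'}.$$

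This is post-processing. Let $E$ be the event that $Y$ is incoherent and the algorithm succeeds. Then $\Pr[E]\ge0.65$, and (6) holds on $E$.

Write $\operatorname{avg}$ for the average over cells, and drop the subscripts. On $E$,

$$\operatorname{avg}\langle f,p\rangle/d'\ge\operatorname{avg}\langle\bar y,p\rangle/d'-0.01.$$

Outside $E$, the left side is at least $-\operatorname{avg}\|p\|_1/d'$. The random variables $\operatorname{avg}\langle\bar y,p\rangle/d'$ and $\operatorname{avg}\|p\|_1/d'$ have means $1/3$ and $1/2$, and variances at most $1/d'$. Consequently,

$$\mathbb E\operatorname{avg}\frac{\langle f,p\rangle}{d'}\ge0.65\left(\frac13-0.01\right)-\frac{0.35}2-\frac2{\sqrt{d'}}\ge0.03.\tag{7}$$

In each cell, with rows $y_1,\dots,y_{m_0}$, the fingerprinting identity [3, 9] states that

$$\sum_{i=1}^{m_0}\mathbb E\langle f,y_i-p\rangle=2\,\mathbb E\langle f,p\rangle.\tag{8}$$

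To verify it, consider a single coordinate and let $G(p)=\mathbb E[f\mid p]$. Differentiating the likelihood $\prod_i(1+py_i)/2$ gives

$$(1-p^2)G'(p)=\mathbb E\Big[f\sum_i(y_i-p)\ \Big|\ p\Big].$$

Integration by parts gives $\mathbb E[(1-p^2)G'(p)]=2\,\mathbb E[pG(p)]$. Summing over the coordinates proves (8).

We bound each term on the left of (8) using privacy. Condition on all the vectors $p_{g,t}$, and replace $y_i$ in the input by an independent copy. This changes at most $r$ records and makes the output independent of $y_i$. Also $r\varepsilon\le\lambda$ and $\delta e^\lambda/\varepsilon\le\sqrt\delta/\varepsilon\le1/\sqrt d$. Theorem 3.2 and Hoeffding's inequality give, for $x\ge0$,

$$\Pr[\langle f,y_i-p\rangle>x]\le\min\{1,e^{\lambda-x^2/(2d')}\}+1/\sqrt d.$$

The inner product is at most $2d'$. Integrating over $[0,2d']$,

$$\mathbb E\langle f,y_i-p\rangle\le\sqrt{2d'\lambda}+\sqrt{\pi d'/2}+2\sqrt{d'}\le5\sqrt{d'\lambda}.$$

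With (7) and (8), this gives $0.06d'\le5m_0\sqrt{d'\lambda}\le0.05d'$, a contradiction. □

## 4. A MATCHING PRIVATE CORESET ALGORITHM

**Theorem 4.1.** *Let $n,k,d\ge1$, $0<\varepsilon\le1$, $0\le\delta\le1/e$ and $0<\beta\le1/2$. There is an algorithm that maps $P\in B^n$ to $D\in B^n$ and has the following properties.*

*(i) It is $(\varepsilon,\delta)$-private.*

*(ii) With probability at least $1-\beta$, every query $C\subset\mathbb R^d$ satisfies*
$$\left|\sqrt{\operatorname{cost}(D,C)}-\sqrt{\operatorname{cost}(P,C)}\right|\le\sqrt\kappa,\qquad\kappa=O\left(\frac{k\Psi}\varepsilon\log^{O(1)}\frac{2n}\beta\right).$$
*In that event, $D$ is an $(\alpha,2\kappa/\alpha)$-coreset for every $\alpha\in(0,1]$.*

### 4.1 Algorithm Overview

The error of private counting is proportional to the logarithm of the number of sets counted. A net of all queries has logarithmic size about $kd$, which loses a factor of $d$.

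We use random projections to describe a query at resolution $\sigma$ with about $k/\sigma^2$ bits. The correction from resolution $2\sigma$ to resolution $\sigma$ has size $O(\sigma)$. In the error bound, this small size cancels the long description, so all resolutions contribute equally.

A single projection does not work for all queries. It suffices, however, to describe one nearly worst query for each pair of databases, and polynomially many projections achieve that.

### 4.2 RELATIVE-COUNT Subroutine

For a finite set $X$, we identify $P\in X^n$ with its histogram and write $P(A)$ for the number of records in $A$.

**Lemma 4.2.** *Let $\mathcal A$ be a nonempty family of subsets of $X$, let $0<\zeta\le1$, and let $\varepsilon,\delta,\beta$ be as in Theorem 4.1. Put $\Lambda=\ln(2n|X|/(\varepsilon\beta))$. There is an $(\varepsilon,\delta)$-private algorithm* RELATIVE-COUNT *whose output $\mu$ satisfies, with probability at least $1-\beta$,*

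$$|\mu(A)-P(A)|\le\zeta P(A)+W/\zeta\quad\text{for all }A\in\mathcal A,\tag{9}$$

*where*
$$W=O\left(\frac{\min\{\Lambda,\sqrt{\Lambda\ln(1/\delta)}\}}\varepsilon\,\ln\frac{2|\mathcal A|\Lambda}{\zeta\varepsilon\beta}\right).$$

For $\delta>0$, this is the guarantee of PREM [15] up to logarithms. We give a proof because we also need $\delta=0$. Step 1 is a version of private multiplicative weights [17] that, like PREM, combines many sets in one update. Steps 2 and 3 follow the likelihood-envelope argument of Fitzsimons [13].

**Proof. Step 1 (Base Procedure).** For $q:X\to\{-1,0,1\}$, $A\in\mathcal A$ and a sign $\sigma$, let $q^{A,\sigma}$ be $q$ overwritten by $\sigma$ on $A$. Define a distribution $\pi$ by starting from $q=0$ and repeating the following: stop with probability $1/2$, and otherwise overwrite using a uniform pair $(A,\sigma)$.

Appending a given pair to a run divides its probability by $4|\mathcal A|$. Hence, for every $q'$, $A$ and $\sigma$,

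$$\sum_{q:\ q^{A,\sigma}=q'}\pi(q)\le4|\mathcal A|\,\pi(q').\tag{10}$$

Let $\theta=\zeta/2$, $T=\lceil4\Lambda/\zeta^2\rceil$ and $\mu_1\equiv1/|X|$. The parameter $\gamma>0$ is chosen later. In round $t=1,\dots,T$, draw $q_t$ with probability proportional to

$$\pi(q)\exp(\gamma\langle q,P-\mu_t\rangle),$$

and set $\mu_{t+1}(x)=\mu_t(x)(1+\theta q_t(x))$. Output $\mu=\frac1T\sum_{t\le T}\mu_t$. This is a function of the transcript $\omega=(q_1,\dots,q_T)$ alone.

By (10), conditionally on the past,

$$\mathbb E\exp\big(\gamma\langle q_t^{A,\sigma}-q_t,P-\mu_t\rangle\big)\le4|\mathcal A|.$$

Put $\beta'=(\varepsilon\beta/10)^2$ and $U=\gamma^{-1}\ln(8|\mathcal A|^2T/\beta')$. By Markov's inequality and a union bound, with probability at least $1-\beta'$ all $t,A,\sigma$ satisfy

$$\sigma(P(A)-\mu_t(A))\le U+\sum_{x\in A}q_t(x)(P(x)-\mu_t(x)).\tag{11}$$

Consider the potential $P(x)\ln\mu_t(x)-\mu_t(x)$. It starts at $-P(x)\ln|X|-1/|X|$ and never exceeds $P(x)\ln n$. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, its change in round $t$ is at least

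$$\theta q_t(x)(P(x)-\mu_t(x))-\theta^2P(x).$$

Averaging (11) over $t$ therefore gives

$$|P(A)-\mu(A)|\le U+\theta P(A)+\frac{\Lambda P(A)+1}{\theta T}\le\zeta P(A)+U+1.\tag{12}$$

**Step 2 (Approximate Privacy).** For $H\in\mathbb R^X$, let $p_H$ be the law of the transcript when $H$ replaces $P$. Put $\rho=2T\gamma^2$. If $\|H-P\|_1\le2r$ and $\lambda\ge1$, then

$$\mathbb E_{p_P}(p_H/p_P)^\lambda\le\exp(\rho\lambda^2r^2).\tag{13}$$

Indeed, let $\xi=\langle q_t,H-P\rangle\in[-2r,2r]$. Given the past, the likelihood ratio of round $t$ is $e^{\gamma\xi}/\mathbb Ee^{\gamma\xi}\le e^{\gamma(\xi-\mathbb E\xi)}$. Applying Hoeffding's lemma in each round proves (13).

For $\delta>0$, choose $\gamma$ so that $\rho=\varepsilon^2/(16\ln(1/\delta))$, and let $\lambda=4\ln(1/\delta)/\varepsilon\ge2$. If $H$ is a neighbor of $P$, then

$$p_H\{p_H/p_P>e^\varepsilon\}\le\exp(-(\lambda-1)\varepsilon+\rho\lambda^2)\le\delta.$$

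Thus the base procedure is $(\varepsilon,\delta)$-private.

**Step 3 (Pure Privacy).** Alternatively, let $R=32\Lambda/\varepsilon$ and $\rho=\varepsilon/(16R)$. Sample the transcript with probability proportional to

$$\tilde p_P(\omega)=\max_{P'\in X^n}e^{-\varepsilon\operatorname{ham}(P,P')/2}\,p_{P'}(\omega),$$

where $\operatorname{ham}$ is Hamming distance. Changing one record changes each weight, and hence the normalizer, by a factor of at most $e^{\varepsilon/2}$. This sampling is therefore $(\varepsilon,0)$-private. The normalizer is at least 1.

Fix $r\ge1$ and put $j=\lceil r/R\rceil$. Let $\mathcal N_r$ consist of the at most $|X|^{2j}$ vectors

$$P+\frac rj\sum_{i=1}^j(e_{x_i}-e_{x'_i}),\qquad x_i,x'_i\in X.$$

If $\operatorname{ham}(P,P')=r$, then sampling $j$ of the $r$ replacements independently gives a random $H\in\mathcal N_r$ with mean $P'$. For fixed $\omega$, the quantity $\ln p_H(\omega)$ is an affine function of $H$ minus $\sum_t\ln Z_t(H)$, where $Z_t$ is the normalizer of round $t$. Jensen's inequality and Hoeffding's lemma give

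$$\mathbb E\ln Z_t(H)\le\ln Z_t(P')+2\gamma^2r^2/j.$$

Since $r/j\le R$, it follows that

$$Q_r(\omega):=\max_{\operatorname{ham}(P,P')=r}p_{P'}(\omega)\le e^{\rho rR}\max_{H\in\mathcal N_r}p_H(\omega).$$

Let $F$ be the set of transcripts that violate (12), so that $p_P(F)\le\beta'$. If $r>R$, then $j\le2r/R$, and

$$\sum_\omega Q_r(\omega)\le e^{\rho rR+4r\Lambda/R}\le e^{\varepsilon r/4}.$$

If $r\le R$, then $j=1$. Put $\lambda=2R/r\ge2$. By Cauchy–Schwarz and (13),

$$\sum_{\omega\in F}Q_r(\omega)\le e^{\rho rR}\sqrt{\beta'}\,\Big\|\max_{H\in\mathcal N_r}\frac{p_H}{p_P}\Big\|_{L_\lambda(p_P)}\le\sqrt{\beta'}\,e^{3\rho rR+r\Lambda/R}\le\sqrt{\beta'}\,e^{\varepsilon r/4}.$$

Sum over $r$ with weights $e^{-\varepsilon r/2}$, including the term $p_P(F)$ for $r=0$. The failure probability is at most $(5/\varepsilon)(\sqrt{\beta'}+e^{-8\Lambda})\le\beta$.

Use whichever of Steps 2 and 3 allows the larger $\rho$. Substituting $\gamma=\sqrt{\rho/(2T)}$ into (12) gives (9). □

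### 4.3 Short Descriptions of Queries

For databases $P,D\in B^n$, let

$$\operatorname{err}(P,D)=\sup_C\left|\sqrt{\operatorname{cost}(P,C)}-\sqrt{\operatorname{cost}(D,C)}\right|.$$

The triangle inequality gives $\operatorname{err}(P,D)\le2\sqrt n$. Theorem 4.1 is therefore trivial when $n\le k\Psi/\varepsilon$. From now on we assume $n>k\Psi/\varepsilon$. In particular, $n\ge2$, and each of $k$, $\sqrt d$ and $1/\varepsilon$ is at most $n$.

Let $X\subset B$ be a $(1/n)$-net with $|X|\le(3n)^d$. For each pair $P,D\in X^n$, fix a *witness* query that attains at least half of $\operatorname{err}(P,D)$. For a query $C$, put

$$a_C=\max\{0,\operatorname{dist}(0,C)-1\},\qquad v_C(x)=\operatorname{dist}(x,C)-a_C.$$

Then $0\le v_C\le2$ on $B$. Let $\Sigma=\{1,1/2,\dots,\sigma_0\}$, where $\sigma_0$ is the power of two in $(1/(2n),1/n]$.

**Lemma 4.3.** *For each $\sigma\in\Sigma$ there is a family $\mathcal H_\sigma$ of functions $X\to\sigma\mathbb Z\cap[0,2]$, with*
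$$\ln|\mathcal H_\sigma|=O(k\sigma^{-2}\log^2n),$$
*that has the following property. For every pair $P,D\in X^n$ with witness $C$, some $h\in\mathcal H_\sigma$ satisfies $v_C-2\sigma\le h\le v_C$ at all records of $P$ and $D$.*

**Proof.** Let $\xi$ be a sufficiently small constant multiple of $\sigma$. Let $G:\mathbb R^d\to\mathbb R^N$ be a normalized Gaussian matrix, with $N=O(\xi^{-2}\log n)$.

Fix $P,D$ and their witness $C$. Discard the centers with $|c|>a_C+3$, since they are never nearest to a point of $B$. Write $\hat c=c/|c|$ for $c\ne0$. By the Johnson–Lindenstrauss lemma [18], with probability at least $1/2$, the map $G$ preserves the norms of all vectors $x$, $c$, $x-c$ and $x-\hat c$ up to a factor $1\pm\xi$. Here $x$ ranges over the records and $c$ over the centers. Assume that this happens.

Let $y_c$ be $Gc$ rescaled to have length $|c|$. We claim that

$$|Gx-y_c|=|x-c|\pm O(\xi).\tag{14}$$

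If $|c|\le2$, the error is at most $|y_c-Gc|+\xi|x-c|\le5\xi$. If $|c|>2$, apply the same estimate to $\hat c$ and expand the squares. This gives $\langle Gx,\hat y_c\rangle=\langle x,\hat c\rangle\pm O(\xi)$. Therefore $|Gx-y_c|^2$ and $|x-c|^2$ differ by $O(\xi|c|)$. Since $|x-c|\ge|c|/2$, claim (14) follows.

Define $\psi_y(z)=|z-y|-|y|$. By (14), at every record,

$$v_C(x)=\min_{c\in C}\big(\psi_{y_c}(Gx)+|c|-a_C\big)\pm O(\xi).$$

We have $|Gx|\le2$, and the offsets $|c|-a_C$ lie in $[0,3]$. The function $\psi_y(z)$ is 2-Lipschitz in $y$. For $|z|\le2$ and $|y|\ge1/\xi$, it equals $-\langle z,\hat y\rangle\pm O(\xi)$.

At a further cost of $O(\xi)$, we may thus replace each $y_c$ by a point of a fixed $\xi$-net of the ball of radius $1/\xi$ in $\mathbb R^N$, and each offset by a multiple of $\xi$. The resulting function is within $\sigma/2$ of $v_C$ at the records. Subtract $\sigma/2$, round down to a multiple of $\sigma$, and clip to $[0,2]$. This gives the required $h$.

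For a fixed $G$, all choices of at most $k$ net points and offsets yield $\exp(O(kN\log(1/\xi)))$ functions. Draw $\lceil2n\log_2|X|\rceil+1$ independent matrices. By a union bound over the $|X|^{2n}$ pairs, with positive probability every pair is handled by one of them. Fix such a list, and let $\mathcal H_\sigma$ be the union of the corresponding families. The length of the list adds only $O(\log n)$ to $\ln|\mathcal H_\sigma|$. □

### 4.4 Algorithm and Proof

Put $\mathcal H_2=\{0\}$. For $\sigma\in\Sigma$, let $\mathcal G_\sigma$ consist of the functions

$$h-h'\quad\text{and}\quad h^2-h'^2,\qquad h\in\mathcal H_\sigma,\ h'\in\mathcal H_{2\sigma}.$$

Let $\mathcal A_\sigma$ consist of the sets $\{g>t\}$ and $\{g<-t\}$, for $g\in\mathcal G_\sigma$ and $t\ge0$. Each $g$ takes $O(\sigma^{-2})$ values, so $\ln|\mathcal A_\sigma|=O(k\sigma^{-2}\log^2n)$. None of these families depends on the input.

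> **Algorithm 1:** ROOT-COST-CORESET$(P,k,\varepsilon,\delta,\beta)$
>
> **Input:** A database $P\in B^n$.
> **Output:** A database $D\in B^n$.
>
> 1. Move each record of $P$ to its nearest point of $X$.
> 2. For each $(\sigma,\zeta)\in\Sigma^2$, run RELATIVE-COUNT on $P$ and $\mathcal A_\sigma$, with relative error $\zeta$ and parameters $(\varepsilon,\delta,\beta)/|\Sigma|^2$.
> 3. Return the first $D\in X^n$ that satisfies (9) in place of $P$ for all these runs. If there is none, return a fixed database.

**Proof of Theorem 4.1.** ***(i, Privacy Guarantee)*** Line 1 acts on each record separately. Line 2 is $(\varepsilon,\delta)$-private by composition. Line 3 is post-processing.

***(ii, Utility Guarantee)*** Line 1 changes the square root of any cost by at most $1/\sqrt n$, so assume $P\in X^n$. With probability at least $1-\beta$, all runs succeed. Then $P$ itself qualifies in Line 3, and so $D$ also satisfies all the inequalities.

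By Lemma 4.2, the runs at resolution $\sigma$ have $W\le W_0/\sigma^2$, where

$$1\le W_0=O\left(\frac{k\Psi}\varepsilon\log^{O(1)}\frac{2n}\beta\right).$$

**Step 1 (Sets).** Let $A\in\mathcal A_\sigma$ and $N=P(A)+D(A)$. For every $\zeta\in\Sigma$,

$$|P(A)-D(A)|\le\zeta N+\frac{2W_0}{\sigma^2\zeta}.$$

If $N>W_0/\sigma^2$, take the largest $\zeta\in\Sigma$ that is at most $\sqrt{W_0/(\sigma^2N)}$. Otherwise, use the trivial bound $N$. In both cases,

$$|P(A)-D(A)|\le5\sigma^{-1}\sqrt{W_0N}.\tag{15}$$

**Step 2 (Functions).** Write $g(P)=\sum_{x\in P}g(x)$ and $\|g\|^2=g^2(P)+g^2(D)$. For $g\in\mathcal G_\sigma$, let $g_1\ge\dots\ge g_{2n}$ be the values of $|g|$ at the records of both databases. Integrate (15) over the level sets of the positive and negative parts of $g$, and apply Cauchy–Schwarz:

$$|g(P)-g(D)|\le\frac{10\sqrt{W_0}}\sigma\sum_{i=1}^{2n}g_i\big(\sqrt i-\sqrt{i-1}\big)=O\left(\frac{\sqrt{W_0\log n}}\sigma\right)\|g\|.\tag{16}$$

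**Step 3 (Costs).** Let $C$ be the witness of $(P,D)$. Put $u=\operatorname{dist}(\cdot,C)$ and $a=a_C$. Take $h_\sigma$ from Lemma 4.3, and $h_2=0$. Then

$$u^2=a^2+\sum_{\sigma\in\Sigma}\Big[(h_\sigma^2-h_{2\sigma}^2)+2a(h_\sigma-h_{2\sigma})\Big]+\Big[u^2-(h_{\sigma_0}+a)^2\Big].$$

The constant $a^2$ contributes equally to both databases. At every record, $|h_\sigma-h_{2\sigma}|\le4\sigma$, and each of $h_\sigma$, $h_{2\sigma}$ and $a$ lies in $[0,u]$. Hence

$$\|h_\sigma^2-h_{2\sigma}^2\|\le8\sigma\|u\|,\qquad a\|h_\sigma-h_{2\sigma}\|\le4\sigma\|u\|.$$

The last bracket lies in $[0,4\sigma_0u]$, so its sum over all records is at most $4\sigma_0\sqrt{2n}\,\|u\|=O(\|u\|)$. Applying (16) at each of the $O(\log n)$ resolutions gives

$$|\operatorname{cost}(P,C)-\operatorname{cost}(D,C)|=O\big(\sqrt{W_0}\log^{3/2}n\big)\|u\|.$$

Since $\|u\|\le\sqrt{\operatorname{cost}(P,C)}+\sqrt{\operatorname{cost}(D,C)}$ and $C$ is a witness,

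$$\operatorname{err}(P,D)=O\big(\sqrt{W_0}\log^{3/2}n\big).$$

This proves the bound on square roots for all queries. Finally, for every query and every $\alpha\in(0,1]$,

$$|\operatorname{cost}(D,C)-\operatorname{cost}(P,C)|\le2\sqrt{\kappa\operatorname{cost}(P,C)}+\kappa\le\alpha\operatorname{cost}(P,C)+\frac{2\kappa}\alpha.\qquad\square$$

## 5. CONSEQUENCES

**The Limit of Sub-Linear Error.** Fix $k\ge3$, $\varepsilon\le1$ and $a>0$, and let $d$ grow. Take $\alpha=d^{-a}$, let $n$ be a sufficiently large fixed power of $d$, and let $\delta=1/n^2$. By Theorems 3.4 and 4.1, the optimal additive error is $d^{1/2+a+o(1)}$. The sub-linear dependence sought in [12] is attainable for $a<1/2$ and impossible for $a\ge1/2$. With $\delta=0$, the optimal error is $d^{1+a+o(1)}$.

**No Multiplicative Error.** For centers in $B$, all costs are at most $4n$. Theorem 4.1 then gives a $(0,\eta)$-sketch with

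$$\eta=4\sqrt{\kappa n}=\tilde O\big(\sqrt{nk\Psi/\varepsilon}\big).$$

Conversely, let $k\ge3$, and suppose that the hypotheses of Theorem 3.4 hold with $\alpha=\sqrt{k\Psi/(\varepsilon n)}$. Then $n\ge n_0$, and every private $(0,\eta)$-sketch has $\eta=\Omega(s^{-2}\sqrt{nk\Psi/\varepsilon})$.

**Coresets Are Harder Than Clustering.** The exponential mechanism over $k$-tuples from a $(1/n)$-net finds centers with additive error $O(kd\log(3n)/\varepsilon)$ and no multiplicative error, under pure privacy. At $n=n_0$, the lower bound of Theorem 3.4 for $\delta=0$ exceeds this by a factor $\Omega(1/(s^2\alpha\log n_0))$. The factor $1/\alpha$ is thus the price of answering every query. It does not apply to summaries that only need to yield good centers, such as those in Definition 3.4 of [12].

## 6. CONCLUSION

In the high-dimensional range of Theorem 3.4, the optimal additive error of a private $(1\pm\alpha)$-coreset for k-means is $k\Psi/(\alpha\varepsilon)$, up to polylogarithmic factors. Negative weights and arbitrary data structures cannot improve on it, and a single unweighted database attains it for all $\alpha$. We have not determined the exact logarithmic factors, nor whether the dependence on $\log n$ in the upper bound is necessary.
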